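# How Much Is a Ranking Worth? Minimax Rates for Zeroth-Order Optimization via Ranking Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a smooth nonconvex function on $\mathbb R^d$ that is accessible only through an oracle which receives $m$ points and lists the best $k$ in order. Tang, Rybin and Chang introduced ZO-RankSGD for this problem and bounded the gradient norm after $T$ oracle calls by $O(\sqrt{d/T})$. We determine the optimal rate. For smoothness $L$, initial gap $\Delta$, and all $d\ge7$, $2\le m\le e^d$, $1\le k\le m$ and $T\ge1$, it is

$$\Theta\left(\sqrt{L\Delta\,\min\Big\{1,\ \frac1T\Big(1+\frac{d}{k\log(em/k)}\Big)\Big\}}\right),$$

with universal constants. The upper bound comes from a new analysis of ZO-RankSGD. The lower bound applies to all randomized adaptive algorithms, even if the oracle also reveals the exact values of the $k$ selected points. We also show that the restriction $\log m=O(d)$ is necessary.

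## 1 Introduction

People usually find it easier to order a few candidates than to score them. An optimizer that learns from such feedback must decide how many candidates to show and how many of them to have ranked. Both choices cost human effort, so it is important to know how much progress each one buys. This paper answers that question for smooth nonconvex objectives.

**Problem formulation.** We seek an approximately stationary point of $f:\mathbb R^d\to\mathbb R$ using the oracle of Tang et al. (2024).

**Definition 1 ($(m,k)$-ranking oracle).** Let $m\ge2$ and $1\le k\le m$. On input $x_1,\dots,x_m$, the oracle returns distinct indices $(i_1,\dots,i_k)$ such that $f(x_{i_1})\le\dots\le f(x_{i_k})\le f(x_l)$ for all other indices $l$. Ties are broken by index.

A *$T$-round algorithm* makes $T$ oracle calls and returns a list of at most $T$ points. Its choices are arbitrary measurable functions of the previous answers and a random seed. Its error is the expectation of the smallest gradient norm in the list. Throughout, we write

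$$\Lambda=\log\frac{em}{k},\qquad \kappa=k\Lambda,\qquad D=1+\frac d\kappa .$$

### 1.1 Related works

**Optimization with rankings and comparisons.** The main theorem of Tang et al. (2024) gives the rate $O(\sqrt{d/T})$. Their variance bound has terms of order $d/(km)$ and $d/k$. It has a third term, bounded by $2d$ in general and by a constant for isotropic quadratics. Their smoothing error involves an unspecified constant $C_d$.

Bergou et al. (2020) obtain the rate $O(\sqrt{d/T})$ from comparisons, and Ye (2025) proves bounds linear in $d$ for a method that uses full rankings. For convex functions, Saha et al. (2023) obtain speedups of $\min\{m,d\}$ from $m$ parallel comparisons and $\min\{\log m,d\}$ from the $(m,1)$ oracle. Their lower bounds do not match their smooth convex rates in the accuracy. Wang et al. (2026) improve the dependence on accuracy under higher-order smoothness, which we do not assume.

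**Evolution strategies.** The quantity $k\log(m/k)$ is familiar from asymptotic progress rates of recombinative evolution strategies on the sphere function (Beyer, 2001). Lower bounds that count the possible outcomes of selection are due to Teytaud & Gelly (2006) and Fournier & Teytaud (2011). We use this counting idea in Lemma 5.

**Lower bounds for stationary points.** Carmon et al. (2020) showed that reaching gradient norm $\epsilon$ takes $\Omega(L\Delta/\epsilon^2)$ first-order queries in high dimension. Zhou et al. (2026) proved this for all $d\ge7$, and Ou et al. (2026) for $d\ge6$ up to logarithms. Xia & Yuan (2026) showed that $\Omega(dL\Delta/\epsilon^2)$ exact function values are needed when $d\gtrsim (L\Delta/\epsilon^2)\log(L\Delta/\epsilon^2)$. Applied to a ranking oracle, all these bounds lose a factor $m$, which can be exponentially larger than $\kappa$.

Our hard function is a variant of the channel with nested platforms of Zhou et al. (2026), arranged so that each value is a function of one linear measurement of the hidden directions we track. A reduction of values to linear measurements is also used by Xia & Yuan (2026).

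**Contributions in this work.**

1. **A sharp guarantee for ZO-RankSGD.** With a suitable stepsize, the unmodified algorithm has error at most $40\sqrt{L\Delta D/T}$ for all $d,m,k$. Its smoothing error is explicit (Theorem 1).
2. **A matching lower bound.** For $d\ge7$ and $m\le e^d$, no algorithm improves on $\sqrt{L\Delta\min\{1,D/T\}}$ by more than a universal constant (Theorem 2 and Corollary 2). No relation between dimension and accuracy is required.

**Notations.** Logarithms are natural, vector norms are Euclidean, and matrix norms are operator norms. We write $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ in our results are universal. We often use $1\le k\le\kappa$ and $\binom mk\le e^\kappa$.

**Paper organization.** Section 2 studies the rank-based estimator, Section 3 gives the convergence theorem, and Section 4 gives the lower bound. Section 5 concludes. All proofs are in the appendix.

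## 2 Descent directions from a partial ranking

**Assumption 1.** The function $f$ is differentiable, $\nabla f$ is $L$-Lipschitz, and the given initial point satisfies $f(x_0)-\inf f\le\Delta$, where $L,\Delta>0$.

### 2.1 The rank-based estimator as a weighted average

Draw independent $\xi_1,\dots,\xi_m\sim\mathcal N(0,I_d)$ and query the points $x+\mu\xi_i$. The answer certifies the comparisons

$$\mathcal E=\{(i_j,l): j\in[k],\ l\notin\{i_1,\dots,i_j\}\}.$$

The estimator of Tang et al. (2024) is

$$g(x)=\frac1{|\mathcal E|}\sum_{(i,l)\in\mathcal E}(\xi_l-\xi_i)=\lambda\Big(\frac1m\sum_{i=1}^m\xi_i-\sum_{j=1}^k\omega_j\xi_{i_j}\Big),\tag{1}$$

where

$$\lambda=\frac{2m}{2m-k-1}\in[1,4],\qquad \omega_j=\frac{m+k+1-2j}{km}.$$

Appendix A verifies the second expression. The weights $\omega_j$ are positive and decreasing, are at most $2/k$, and sum to one.

### 2.2 Mean and second moment

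**Lemma 1.** For all $x$ and $\mu>0$,

$$\langle\nabla f(x),\mathbb E g(x)\rangle\ge\lambda\sqrt\Lambda\Big(\tfrac15\|\nabla f(x)\|-10\mu L\sqrt{d+\Lambda}\Big).$$

**Lemma 2.** For all $x$ and $\mu>0$, we have $\mathbb E\|g(x)\|^2\le30\lambda^2\Lambda D$.

**Discussion on Lemmas 1 and 2.** Tang et al. (2024) identify the mean of (1) with that of a single comparison. This is valid for full rankings. For partial rankings, however, the set of compared pairs depends on the samples, and Lemma 1 shows that selection increases the mean by a factor of order at least $\sqrt\Lambda$. This produces the logarithmic gain in the rate. Our proofs do not use the lemmas of that paper.

## 3 A sharp guarantee for ZO-RankSGD

> **Algorithm 1: ZO-RankSGD (Tang et al., 2024).** Given $x_0,\eta,\mu,T$, for $t=1,\dots,T$, compute $g(x_{t-1})$ by (1) with fresh samples and set $x_t=x_{t-1}-\eta g(x_{t-1})$.

**Theorem 1.** Let $\eta,\mu>0$ and $\bar\eta=\eta\lambda\sqrt\Lambda$. Under Assumption 1, Algorithm 1 satisfies

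$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_{t-1})\|\le\frac{5\Delta}{\bar\eta T}+50\mu L\sqrt{d+\Lambda}+75\bar\eta LD .$$

**Corollary 1.** Take $\bar\eta=\sqrt{\Delta/(15LDT)}$ and $0<\mu\le\frac1{50}\sqrt{\Delta D/(LT(d+\Lambda))}$. A uniformly random point $\hat x$ among $x_0,\dots,x_{T-1}$ satisfies

$$\mathbb E\|\nabla f(\hat x)\|\le40\sqrt{\frac{L\Delta}{T}\Big(1+\frac d{k\log(em/k)}\Big)} .$$

**Effect of $m$ and $k$.** Compared with one comparison per round, the number of rounds falls by a factor of order $\min\{d,\kappa\}$. Picking only the best of $m$ candidates gives $\min\{d,\log m\}$. Ranking a fixed fraction of them gives $\min\{d,m\}$. Once $\kappa\ge d$, the rate is that of gradient descent.

**Choice of $\mu$.** For $m\le e^d$ and target accuracy $\epsilon$, one can take $\mu$ of order $\epsilon/(L\sqrt d)$. The perturbations then have length of order $\epsilon/L$ in every dimension.

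## 4 A matching lower bound

### 4.1 The minimax rate

**Theorem 2.** There is a universal $c>0$ with the following property. Let $d\ge13$, $m\ge2$, $1\le k\le m$ and $T\ge1$. For every $T$-round algorithm there is a $C^2$ function $f$ satisfying Assumption 1 such that, with probability at least $3/4$, every queried or returned point $x$ has

$$\|\nabla f(x)\|\ge c\,m^{-47/d}\sqrt{L\Delta\min\{1,D/T\}} .$$

This holds even if each oracle call also returns $f(x_{i_1}),\dots,f(x_{i_k})$.

Let $\mathcal R_T$ be the infimum, over $T$-round algorithms, of the worst-case error under Assumption 1.

**Corollary 2.** For $d\ge7$, $2\le m\le e^d$, $1\le k\le m$ and $T\ge1$, with either version of the oracle,

$$\mathcal R_T=\Theta\Big(\sqrt{L\Delta\min\{1,D/T\}}\Big).$$

The cases $7\le d\le12$, where $m$ is bounded, follow from Zhou et al. (2026). The next result shows that the formula fails when $(\log m)/d\to\infty$.

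**Proposition 1.** If $m\ge7^d$, some $(T+1)$-round algorithm has error at most $16\,m^{-1/(2d)}\sqrt{L\Delta/T}$.

### 4.2 The hard function

Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$ and call $s$ the *clock*. For $s\ge0$, our function increases with $s$ except near a narrow random channel, along which it decreases. Nested plateaus around the channel allow it to become deep while the curvature stays bounded.

**Bumps.** Let $S(u)=10u^3-15u^4+6u^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $S\in C^2$, $0\le S'\le2$ and $|S''|\le6$. Put

$$B_{c,r}(y)=1-S(\|y-c\|/r-1).$$

This bump equals one on its *plateau*, the ball of radius $r$ about $c$. Its *support* is the closed ball of radius $2r$.

**Scales.** Fix $\rho\ge1000$ and set

$$\rho_i=\rho^{(6/5)^i},\qquad r_i=\rho_i^5,\qquad K_i=2\lceil\rho_i\rceil,\qquad P_i=K_1\cdots K_i,\qquad P_0=1.$$

Then $r_{i+1}=\rho_ir_i$, $\rho_i\ge3^i\rho$ and $2\rho_i\le K_i\le3\rho_i$. Consequently,

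$$2^ir_{i+1}\le r_1P_i\le3^ir_{i+1},\qquad r_1P_{i+2}\le3^{i+2}\rho_i^{8.64}\le r_i^2 .\tag{2}$$

**A tree of random centers.** Fix $h\ge2$ and $K\in[K_h]$. The root has level $h$ and has $K$ *regular* children. Every regular non-root node of level $i\ge1$ has $K_i$ regular children, followed by one *exit* child. Children are one level below their parent. Exit nodes and level-zero nodes have no children. There are $P=KP_{h-1}$ regular nodes of level zero.

Number the nodes $0,\dots,J$ in depth-first preorder. Node $j$ has level $\ell_j$, parent $\mathrm{pa}(j)$ and radius $R_j=r_{\ell_j}$. Let $\theta_1,\dots,\theta_J$ be independent uniform unit vectors in $\mathbb R^{d-1}$, and define

$$c_0=0,\qquad c_j=c_{\mathrm{pa}(j)}+\tfrac12R_{\mathrm{pa}(j)}\theta_j,\qquad B_j=B_{c_j,R_j}.$$

**Slabs.** Starting at $s=0$, lay out consecutive intervals, closed on the left and open on the right. For $j=1,\dots,J$, add a *travel slab* $I_j$ of length $R_{\mathrm{pa}(j)}$. If $j$ is the exit child of $v$, follow $I_j$ by the *closing slab* of $v$, of length $R_{\mathrm{pa}(v)}$. Let $s_*$ be the total length. On each slab $I$, put $\sigma(s)=S((s-\min I)/|I|)$.

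**Weights.** For a node $v$ with children, let $s_v$ be the right endpoint of $I_v$, with $s_0=0$. Define

$$b_v(s)=R_v+2(s-s_v),\qquad \beta_v=b_{\mathrm{pa}(v)}(s)-b_v(s)\quad(v\ne0).$$

Each $\beta_v$ is a nonnegative constant. Let $\Phi_v=\sum_u\beta_uB_u$, summed over the non-root nodes on the path from the root to $v$, including $v$. In particular, $\Phi_0=0$.

**The function.** On $I_j$, with $v=\mathrm{pa}(j)$, set

$$G(s,y)=s-\Phi_v(y)-b_v(s)B_{\gamma(s),r(s)}(y),\tag{3}$$

where the *moving bump* has center $\gamma=(1-\sigma)c_{j-1}+\sigma c_j$ and radius $r=(1-\sigma)R_{j-1}+\sigma R_j$. On the closing slab of $v$, with exit child $j$, set

$$G(s,y)=s-\Phi_{\mathrm{pa}(v)}(y)-(1-\sigma)\beta_vB_v(y)-\big(b_v(s)+\sigma\beta_v\big)B_j(y).\tag{4}$$

At the two ends, set

$$G(s,y)=\begin{cases}-s-R_0+\big(R_0-2\int_s^0S(1+u)\,du\big)(1-B_0(y)),&s<0,\\[2pt] s-\big(b_0(s_*)+2\int_0^{s-s_*}(1-S(u))\,du\big)B_J(y),&s\ge s_*.\end{cases}\tag{5}$$

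Finally, let

$$F(s,y)=G(s,y)+\tfrac1{40}\sqrt{1+\|y\|^2},\qquad Z=[s_*,\infty)\times\operatorname{supp}B_J .$$

**Lemma 3.** For every choice of the $\theta_j$, the function $F$ is $C^2$ and $\|\nabla^2F\|\le C_1$ for a universal $C_1$. Moreover, $F(0)-\inf F\le7\rho^6P$, and $\|\nabla F\|\ge1/60$ outside $Z$.

### 4.3 From rankings to linear measurements

For each regular node of level one, *mark* its first, third, ..., $(K_1-1)$-th children. There are $M=P/2$ marked nodes. A marked $\theta_j$ affects $F$ only on $I_j\cup I_{j+1}$, and these sets are disjoint for different marked $j$. On this set,

$$\gamma(s)=c'(s)+a(s)\theta_j,\tag{6}$$

where $a(s)$ is deterministic and $c'(s)$ involves only unmarked directions. We say that $(s,y)$ *locates* the marked node $j$ if $s\in I_j\cup I_{j+1}$ and $\theta_j$ is within distance $8/\rho$ of $\operatorname{span}\{y-c'(s)\}$.

In the next two lemmas, $d\ge13$ and $\rho=C_0m^{13/d}$ for a sufficiently large universal $C_0$. A deterministic algorithm runs on $F$ for $N$ rounds and also sees the values of the selected points.

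**Lemma 4.** If $N\le dM$, the following holds with probability at least $7/8$: if some query point lies in $Z$, then more than $M/2$ marked nodes are located, in pairwise distinct rounds.

**Lemma 5.** If $N\le dM/(16\kappa)$, then the probability that at least $M/2$ marked nodes are located is at most $1/8$.

**Discussion on Lemma 5.** Counting all possible rankings would charge about $k\log m$ per round, which is too much when $k$ is close to $m$. We count only the *unordered* selected sets, at cost $\log\binom mk\le\kappa$. Their order and values are then recovered from $k$ linear measurements.

## 5 Conclusion

For smooth nonconvex optimization with $d\ge7$ and $m\le e^d$, one $(m,k)$-ranking is worth $\Theta(\min\{d,k\log(em/k)\})$ pairwise comparisons, and ZO-RankSGD attains this value. We have not optimized the constants. Our results do not settle dimensions $d\le6$, the exact power of $m^{-1/d}$ for larger $m$, or the case of noisy rankings.

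## References

- E. Bergou, E. Gorbunov, P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.*, 2020.
- H.-G. Beyer. *The Theory of Evolution Strategies*. Springer, 2001.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- H. Fournier, O. Teytaud. Lower bounds for comparison based evolution strategies using VC-dimension and sign patterns. *Algorithmica*, 2011.
- W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2026.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- A. Saha, V. Feldman, T. Koren, Y. Mansour. Faster convergence with multiway preferences. arXiv:2312.11788, 2023.
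- Z. Tang, D. Rybin, T.-H. Chang. Zeroth-order optimization meets human feedback: Provable learning via ranking oracles. *ICLR*, 2024. arXiv:2303.03751.
- O. Teytaud, S. Gelly. General lower bounds for evolutionary algorithms. *PPSN*, 2006.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- H. Wang, C. Zhang, X. Tao, Y. Zhang, T. Li. Finding stationary points by comparisons. arXiv:2606.27082, 2026.
- Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
- H. Ye. Explicit and non-asymptotic query complexities of rank-based zeroth-order algorithms on smooth functions. arXiv:2512.16200, 2025.
- H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

## Appendix

### A The weights in (1)

In the sum over $\mathcal E$, the vector $\xi_{i_j}$ has coefficient $2j-m-1$ and each unselected vector has coefficient $k$, as observed by Tang et al. (2024). The sum therefore equals

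$$k\sum_i\xi_i-\sum_j(m+k+1-2j)\xi_{i_j}.$$

Dividing by $|\mathcal E|=k(2m-k-1)/2$ gives (1).

Let $U$ and $V$ be independent and uniform on $[k]$ and $[m]$, respectively. Exactly $m+k+1-2j$ pairs have minimum $j$, so

$$\omega_j=\mathbb P(\min\{U,V\}=j).\tag{7}$$

### B Deferred proofs

#### B.1 The upper bound

We use four standard facts (Pisier, 1986; Boucheron et al., 2013; Vershynin, 2018). Here $\xi$ is a standard Gaussian vector.

- **(G1)** If $X,Y$ are centered Gaussian vectors with $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max X_i\le\mathbb E\max Y_i$ (Sudakov–Fernique).
- **(G2)** If $\phi$ is $C^1$ and $\phi(\xi)$ is integrable, then $\mathbb Ee^{t(\phi(\xi)-\mathbb E\phi(\xi))}\le\mathbb Ee^{\pi^2t^2\|\nabla\phi(\xi)\|^2/8}$ for all real $t$ (Maurey–Pisier).
- **(G3)** If $\phi$ is 1-Lipschitz, then $\operatorname{Var}\phi(\xi)\le1$ and $\mathbb Ee^{t(\phi(\xi)-\mathbb E\phi(\xi))}\le e^{t^2/2}$.
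- **(G4)** A $d\times k$ standard Gaussian matrix has expected norm at most $\sqrt d+\sqrt k$.

**Proof of Lemma 1.** Write $\nabla f(x)=\|\nabla f(x)\|u$ with $\|u\|=1$. Let $z_i=\langle u,\xi_i\rangle$, with order statistics $z_{(1)}\le\dots\le z_{(m)}$.

*The linear part.* We claim that

$$A:=-\sum_j\omega_j\mathbb Ez_{(j)}\ge\sqrt\Lambda/5.\tag{8}$$

By (7), $A=-\mathbb Ez_{(\min\{U,V\})}$, with $U,V$ independent of the samples. Replacing $U$ by an independent uniform element of $[m]$ can only decrease this quantity. Hence

$$A\ge(1-1/m)\,\mathbb E\max\{z_1,z_2\}\ge\frac1{2\sqrt\pi}.$$

Next let $p=\lfloor\log_2(m/k)\rfloor$ and suppose $p\ge1$. Since $\min\{U,V\}\le U$, we have $A\ge-\frac1k\sum_{j\le k}\mathbb Ez_{(j)}$. Take $k$ disjoint groups of $2^p$ samples. The sum of their minima is at least $\sum_{j\le k}z_{(j)}$, so $A\ge\mathbb E\max_{i\le2^p}z_i$. Compare this maximum, using (G1), with that of the process $\langle\varsigma,\zeta\rangle/\sqrt{2p}$, where $\varsigma\in\{\pm1\}^p$ and $\zeta\sim\mathcal N(0,I_p)$. This gives $A\ge\sqrt{p/\pi}$.

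Thus $A^2\ge\max\{1/4,p\}/\pi$ in all cases. Since $\Lambda\le1+(p+1)\log2$, (8) follows.

*The remainder.* Put

$$\phi(\xi)=\frac{f(x+\mu\xi)-f(x)}\mu-\langle\nabla f(x),\xi\rangle,\qquad\delta_i=\phi(\xi_i)-\mathbb E\phi(\xi_i).$$

Then $\|\nabla\phi(\xi)\|\le\mu L\|\xi\|$. For $t=\alpha/(\mu L)$ with $0<\alpha\le1/3$, (G2) gives

$$\mathbb Ee^{t|\delta_i|}\le2(1-\pi^2\alpha^2/4)^{-d/2}\le2e^{2d\alpha^2}.$$

Let $W$ be the maximum of $\sum_j\omega_j|\delta_{l_j}|$ over ordered $k$-tuples of distinct indices. Convexity and $\omega_j\le2/k$ give $e^{tW}\le\frac2k\sum_ie^{t|\delta_i|}$. By Jensen's inequality,

$$\mathbb EW\le\mu L\Big(\frac{\log(4m/k)}\alpha+2d\alpha\Big)\le5\mu L\sqrt{\Lambda(d+\Lambda)},\tag{9}$$

where we used $\log(4m/k)\le1.4\Lambda$ and chose $\alpha=\frac13\sqrt{\Lambda/(d+\Lambda)}$.

*Combining the two.* Since the weights are positive and decreasing, the oracle's tuple minimizes $\sum_j\omega_j(\|\nabla f(x)\|z_{l_j}+\delta_{l_j})$. Comparing it with the tuple of the $k$ smallest $z_i$ gives

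$$\|\nabla f(x)\|\sum_j\omega_jz_{i_j}\le\|\nabla f(x)\|\sum_j\omega_jz_{(j)}+2W.$$

By (1), $\langle\nabla f(x),\mathbb Eg(x)\rangle\ge\lambda(A\|\nabla f(x)\|-2\mathbb EW)$. Now apply (8) and (9). ∎

**Proof of Lemma 2.** Let $Y$ be the largest norm of a matrix formed by $k$ of the columns $\xi_1,\dots,\xi_m$. Each of these $\binom mk$ norms, and $Y$ itself, is 1-Lipschitz in the Gaussian entries. By (G3) and (G4), $\mathbb EY\le\sqrt d+\sqrt k+\sqrt{2\kappa}$ and $\operatorname{Var}Y\le1$. Hence

$$(\mathbb EY^2)^{1/2}\le\sqrt d+(2+\sqrt2)\sqrt\kappa.$$

Since $\sum_j\omega_j^2\le2/k$, we have $\|\sum_j\omega_j\xi_{i_j}\|\le\sqrt{2/k}\,Y$. Therefore

$$(\mathbb E\|g(x)\|^2)^{1/2}\le\lambda\Big(\sqrt{d/m}+\sqrt{2/k}\,(\mathbb EY^2)^{1/2}\Big)\le\frac{\lambda(1+\sqrt2)}{\sqrt k}\big(\sqrt d+2\sqrt\kappa\big).$$

By Cauchy–Schwarz, the square of the right side is at most $30\lambda^2(d+\kappa)/k=30\lambda^2\Lambda D$. ∎

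**Proof of Theorem 1 and Corollary 1.** Smoothness and Lemmas 1 and 2 give

$$\mathbb E[f(x_t)-f(x_{t-1})]\le-\frac{\bar\eta}5\mathbb E\|\nabla f(x_{t-1})\|+10\bar\eta\mu L\sqrt{d+\Lambda}+15\bar\eta^2LD.$$

Sum over $t$ and rearrange. The corollary follows by substitution, since $10\sqrt{15}+1<40$. ∎

#### B.2 Geometry of the hard function

**Proof of Lemma 3.**

*Step 1: nesting.* If $u$ is a proper descendant of a level-$i$ node $v$, then

$$\|c_u-c_v\|+2R_u\le\tfrac12\sum_{l\le i}r_l+2r_{i-1}<r_i .$$

So the support of $B_u$ lies inside the plateau of $B_v$.

Consider $I_j$, with $v=\mathrm{pa}(j)$. Node $j-1$ is either $v$, a level-zero sibling of $j$, or the exit child of the previous sibling. In particular,

$$\ell_{j-1}\ge\ell_j-1.\tag{10}$$

By convexity, the moving bump has $r\le R_v$, its center lies in the plateau of $B_v$, and its support lies in that of $B_v$. Since $|I_j|=R_v$,

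$$\|\gamma'\|\le4,\qquad|r'|\le2,\qquad\|\gamma''\|+|r''|\le18/r.\tag{11}$$

*Step 2: sizes.* The subtree of a level-$i$ node has at most $P_i/P_l$ regular nodes of level $l$, and hence at most $4P_i$ nodes in total. Charge to each regular non-root node of level $l$ its travel slab and, if it has children, its closing slab and the travel slab of its exit child. The charge is at most $3r_{l+1}$. By (2), the slabs of a level-$i$ subtree have total length at most $6r_1P_i$. Likewise, $s_*\le6r_1P$.

Let $v$ be a level-$i$ node with children. From $s_v$ to the end of the slabs of its subtree,

$$R_v\le b_v(s)\le13r_1P_i .$$

If $v\neq0$, it follows that $\beta_v\le13r_1P_{i+1}\le13r_{i-1}^2$.

Write the last term of (3) or (4) as $-b(s)B(s,y)$. Call $B$ the *active* bump, and let $r$ be its radius. We claim that

$$b\le13r^2,\qquad 2\le b'\le2b/r,\qquad|b''|\le78.\tag{12}$$

In (3), $r\ge r_{\max\{i-2,0\}}$ by (10), so (2) gives the first bound. The others follow from $b'=2$ and $b\ge R_v\ge r$.

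In (4), $r=r_{i-1}$ and $b\le b_{\mathrm{pa}(v)}\le13r_1P_{i+1}\le13r^2$. Also $b'=2+\sigma'\beta_v\ge2$ and $|b''|\le6\beta_v/r_{i+1}^2\le78$. The travel slabs of the $P_i$ regular level-zero descendants of $v$ have already passed, so $b\ge2r_1P_i$. Finally,

$$rb'\le2r_{i-1}+78\,r_1P_i\frac{\rho_{i+1}}{\rho_i\rho_{i-1}}\le3r_1P_i\le2b,$$

because $\rho_{i+1}/(\rho_i\rho_{i-1})=\rho_{i-1}^{-0.76}<1/100$. This proves (12).

*Step 3: smoothness.* At each slab endpoint, $\sigma'=\sigma''=0$. With $\sigma$ fixed at its endpoint values, the formulas on adjacent slabs agree as functions of $(s,y)$, because $b_v+\beta_v=b_{\mathrm{pa}(v)}$. The formulas (5) also match to second order at $0$ and $s_*$. Hence $G\in C^2$.

The first two derivatives of $B_{0,1}$ are bounded independently of $d$. By the chain rule and (11), the active term has Hessian norm

$$O(b/r^2+b'/r+|b''|),$$

which is $O(1)$ by (12). The term $(1-\sigma)\beta_vB_v$ has bounded Hessian because $\beta_v\le13R_v^2$ and its slab has length at least $R_v$. By nesting, at most one summand of any $\Phi_v$ has nonzero derivatives at a given point, and that summand has Hessian norm $O(\beta_u/R_u^2)=O(1)$.

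The two weights in (5) are at most $R_0$ and $13r_1P_h+1\le14R_J^2$, respectively, since $\ell_J=h-2$. Their first two derivatives are bounded. So is the Hessian of $\sqrt{1+\|y\|^2}$. Thus $\|\nabla^2F\|\le C_1$.

*Step 4: the gap.* In (3) and (4), the bump weights are nonnegative and sum to $R_0+2s$. Together with (5), this gives $G\ge-s_*-R_0-1$ everywhere. Since $G(0)=-R_0$ and $F-G$ is smallest at $y=0$, the gap is at most $s_*+1\le7\rho^6P$.

*Step 5: the gradient on the slabs.* We show that $\|\nabla G\|\ge1/20$ for $0\le s<s_*$. Outside the active support, $\partial_sG\ge1$. Inside it,

$$\partial_sG=-1+b'(1-B)-b\,\partial_sB,\tag{13}$$

where for (4) we use that $B_v=1$ on the active support.

Let $\gamma$ be the active center. It lies in the plateau of each other bump $B_u$ in the formula. Wherever $\nabla B_u\ne0$, we have $\|y-c_u\|\ge R_u\ge\|\gamma-c_u\|$, and so $\langle y-c_u,y-\gamma\rangle\ge0$. Thus $\langle\nabla B_u,\nabla_yB\rangle\ge0$, which implies

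$$\|\nabla_yG\|\ge b\|\nabla_yB\|.\tag{14}$$

Moreover, $\partial_sB=-\langle\nabla_yB,\gamma'+r'(y-\gamma)/r\rangle$. Hence $|\partial_sB|\le8\|\nabla_yB\|$ by (11).

Suppose that $\|\nabla G\|<1/20$. Then (13) and (14) give $|b'(1-B)-1|<1/2$, so

$$\frac1{2b'}<1-B<\frac34 .$$

If $0<S(u)<3/4$, then $0<u<2/3$ and

$$\frac{S'(u)}{S(u)}=\frac{30(1-u)^2}{u(10-15u+6u^2)}\ge\frac{10/3}{u(10-11u)}\ge1.$$

Therefore $\|\nabla_yB\|\ge(1-B)/r$. By (12) and (14), $\|\nabla_yG\|\ge b/(2rb')\ge1/4$, a contradiction. It follows that $\|\nabla F\|\ge1/40$ on the slabs.

*Step 6: the two ends.* For $s<0$ and $\|y\|\le1$, we have $\partial_sF=-1$. For $s<0$ and $\|y\|>1$, the function $G$ is nondecreasing in $\|y\|$, so the radial derivative of $F$ is at least $1/(40\sqrt2)>1/60$. For $s\ge s_*$ outside $Z$, we have $\partial_sF=1$. ∎

#### B.3 Information carried by the rankings

We need two elementary facts about spheres.

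**Lemma 6.** Let $\theta$ be a uniform unit vector in $\mathbb R^n$, and let $1\le q<n$. Its projection on a fixed $q$-dimensional subspace has norm at most $\varepsilon$ with probability at most $2^{n/2}\varepsilon^q$.

*Proof.* Let $\mathbb B^n$ be the unit ball. The part of $\mathbb B^n$ in the cone over the event lies in $\varepsilon\mathbb B^q\times\mathbb B^{n-q}$. Since $\mathbb B^q\times\mathbb B^{n-q}\subset\sqrt2\,\mathbb B^n$, its relative volume is at most $2^{n/2}\varepsilon^q$. ∎

**Lemma 7.** Let $\theta_1,\dots,\theta_M$ be independent uniform unit vectors. Suppose a procedure makes a bounded number of measurements $\langle z,\theta_j\rangle$, choosing each pair $(j,z)$ from the previous outcomes. Let $V_j$ be the span of the vectors $z$ used with index $j$. Then there are random orthogonal matrices $Q_j$ such that the $Q_j\theta_j$ are independent uniform unit vectors, and $Q_jV_j$ is spanned by the first $\dim V_j$ coordinate vectors.

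*Proof.* Start with $Q_j=I$ and $V_j=\{0\}$. Call the first $\dim V_j$ coordinates of $Q_j\theta_j$ *revealed* and the rest *hidden*. Along with the conclusion, we maintain two properties. The history determines all $Q_j$, $V_j$ and revealed coordinates. Given the history, the hidden blocks are independent and invariant under orthogonal maps.

A measurement with $z\in V_j$ gives no information. Otherwise, multiply $Q_j$ by an orthogonal map, determined by the history, that acts only on the hidden coordinates and aligns the hidden part of $Q_jz$ with the first of them. By invariance, this does not change the joint law of the vectors $Q_j\theta_j$. The measurement now reveals exactly that coordinate. Conditioning on it preserves the independence and invariance of the remaining hidden blocks. ∎

**Proof of Lemma 4.**

*Step 1: labels.* Give $B_u$ the label $u$, and give the moving bump of $I_l$ the label $l$. A bump with label $l$ depends only on $\theta_1,\dots,\theta_l$. Call a bump *present at $s$* if it occurs in the formula for $G(s,\cdot)$. The supports of the present bumps are nested and shrink as the label increases.

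For $j\ge1$, let $E_j$ be the set of $(s,y)$ such that $y$ is in the support of a bump present at $s$ with label greater than $j$. The sets $E_j$ decrease with $j$, and $Z\subset E_j$ for $j<J$. Let $F^{(j)}$ be obtained from $F$ by replacing all bumps with label greater than $j$ by zero. It depends only on $\theta_1,\dots,\theta_j$ and equals $F$ outside $E_j$.

*Step 2: keys.* Assign a *key* $w$ to each present bump with label $l\ge2$. For $B_l$, take $w=l$. For the moving bump, take $w=l$ if $\sigma R_l\ge(1-\sigma)R_{l-1}$, and $w=l-1$ otherwise. The key does not depend on the random directions.

The bump has center $c'+\frac\alpha2\rho_{\ell_w}R_w\theta_w$ and radius at most $2\alpha R_w$, where $\alpha>0$ and $c'$ does not involve $\theta_w$. Indeed, $\alpha=1$ for $B_l$. For the moving bump, $\alpha=\sigma$ if $w=l$. If $w=l-1$, then $\alpha=1$ when $w=\mathrm{pa}(l)$, and $\alpha=1-\sigma$ otherwise.

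Consequently, if $y$ lies in the support of the bump, then

$$\operatorname{dist}\big(\theta_w,\operatorname{span}\{y-c'\}\big)\le8/\rho_{\ell_w}.\tag{15}$$

Fix $(s,y)$ and all directions other than $\theta_w$. By Lemma 6, (15) has probability at most $(16/\rho_{\ell_w})^{d-2}$.

*Step 3: total risk of a point.* Given $j$ and $s$, consider the present bump with the least label greater than $j$. If it exists and has key $w>j$, put

$$\pi_j(s)=(16/\rho_{\ell_w})^{d-2}.$$

Otherwise put $\pi_j(s)=0$. By nesting and Step 2, whenever $\pi_j(s)>0$,

$$\mathbb P\big((s,y)\in E_j\mid\theta_1,\dots,\theta_j\big)\le\pi_j(s).\tag{16}$$

A present bump with label $l$ and key $w$ is used in this definition for at most $4P_{\ell_w+2}$ indices $j$. For $s<s_*$, these indices satisfy $\mathrm{pa}(l)\le j<l$. They therefore lie in the subtree of $\mathrm{pa}(l)$, whose level is at most $\ell_w+2$ by (10). For $s\ge s_*$, the key is $J$, which has level $h-2$, and the whole tree has at most $4P_h$ nodes.

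At a given clock, each level occurs at most twice among the keys. Since $P_{i+2}\le\rho_i^{10}$ and $d\ge13$,

$$\sum_j\pi_j(s)\le8\sum_{i\ge0}\rho_i^{10}(16/\rho_i)^{d-2}\le16^d\rho^{-d/13}\le\frac{2^{-10}}{md},\tag{17}$$

provided $C_0$ is large enough.

*Step 4: few nodes are skipped.* Let $\tau_j$ be the first round with a query point in $E_j$, or $\infty$ if there is none. Call $j$ *skipped* if $\tau_j<\infty$ and some query point $(s,y)\in E_j$ of that round has $\pi_j(s)>0$. Let $W_j$ be the sum of $\pi_j(s)$ over all $mN$ query points. We claim that

$$\mathbb P(j\text{ is skipped and }W_j\le1/32)\le1/32.\tag{18}$$

Run the algorithm on $F^{(j)}$ and list its query points in order. Keep the longest initial segment on which the sum of $\pi_j$ is at most $1/32$. This segment depends only on $\theta_1,\dots,\theta_j$. The runs on $F$ and $F^{(j)}$ have the same query points up to and including round $\tau_j$. On the event in (18), the segment therefore contains a point of $E_j$ with $\pi_j(s)>0$. A union bound using (16) proves the claim.

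By (17) and $N\le dM$, we always have $\sum_jW_j\le2^{-10}M$. So at most $M/32$ indices have $W_j>1/32$. With (18), the expected number of skipped marked nodes is at most $M/16$. By Markov's inequality, fewer than $M/2$ are skipped with probability at least $7/8$.

*Step 5: the other nodes are located.* Suppose that some query point lies in $Z$, and let $j$ be marked and not skipped. Then $\tau_j<\infty$. For each query point in $E_j$ in round $\tau_j$, the bump from Step 3 has label $l>j$ and key $w\le j$. This forces $l=j+1$, $w=j$ and $s\in I_{j+1}$. By (15), the point locates $j$.

No bump on $I_{j+1}$ has label greater than $j+1$, so $\tau_{j+1}>\tau_j$. Since $\tau_j$ is nondecreasing in $j$, these rounds are distinct for distinct unskipped marked nodes. ∎

**Proof of Lemma 5.** Condition on the unmarked directions. On $I_j\cup I_{j+1}$, with $j$ marked, $F$ depends on $\theta_j$ only through

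$$\|y-\gamma(s)\|^2=\|y-c'(s)\|^2-2a(s)\langle y-c'(s),\theta_j\rangle+a(s)^2 .$$

Thus $F(s,y)$ is determined by the single measurement $\langle y-c'(s),\theta_j\rangle$. At clocks outside these sets, no measurement is needed.

Put $H=\lceil M/2\rceil$. If $mN<H$, there is nothing to prove. A *guess* consists of one $k$-subset of $[m]$ for each round, together with $H$ of the $mN$ query positions. The number of guesses is at most

$$\binom mk^N\binom{mN}H\le e^{\kappa N}\Big(\frac{emN}H\Big)^H\le e^{dM/16}(md)^M.\tag{19}$$

For a fixed guess, simulate the algorithm as follows. In each round, evaluate $F$ at the $k$ guessed points by making their measurements. Sort these points, and give their order and values to the algorithm. Also make the measurement, if there is one, for each of the $H$ guessed positions. This is a procedure of the kind in Lemma 7.

Call a marked node $j$ *exceptional* for the guess if the last $\lceil d/2\rceil$ coordinates of $Q_j\theta_j$ have norm at most $8/\rho$. By Lemmas 6 and 7, these events are independent, and each has probability at most $(16/\rho)^{d/2}$. Hence

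$$\mathbb P(\text{at least }M/4\text{ nodes are exceptional})\le2^M(16/\rho)^{dM/8}.\tag{20}$$

Now suppose that the true run locates at least $M/2$ marked nodes. Consider the guess made of its true selected sets and of $H$ positions that locate distinct nodes. The simulation for this guess reproduces the true run.

At most $4kN/d\le M/4$ nodes receive more than $d/4$ measurements from selected points. Thus at least $M/4$ of the $H$ located nodes satisfy

$$\dim V_j\le d/4+1,\qquad\operatorname{dist}(\theta_j,V_j)\le8/\rho.$$

These nodes are exceptional, because $d/4+1+\lceil d/2\rceil\le d-1$.

By a union bound over all guesses, (19) and (20) bound the probability in the lemma by

$$\Big(2md\,e^{d/16}(16/\rho)^{d/8}\Big)^M.$$

This is at most $1/8$ for $\rho=C_0m^{13/d}$ with $C_0$ large enough. ∎

#### B.4 The minimax statements

**Proof of Theorem 2.** Take $\rho=C_0m^{13/d}$ and $X=\max\{K_1,256T/D\}$. Choose $h\ge2$ with $P_{h-1}\le X<P_h$, and let $K=\lfloor X/P_{h-1}\rfloor$. Then

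$$X/2\le P\le X\le3\rho^{6/5}\max\{1,T/D\}.$$

Put $\Gamma=7\rho^6P$ and

$$f(x)=\frac\Delta\Gamma\,F\Big(\sqrt{\tfrac{L\Gamma}{C_1\Delta}}\,(x-x_0)\Big).$$

By Lemma 3, $f$ is $C^2$ and satisfies Assumption 1. Outside the rescaled copy of $Z$,

$$\|\nabla f\|\ge\frac1{60}\sqrt{\frac{L\Delta}{C_1\Gamma}}\ge c\,m^{-47/d}\sqrt{L\Delta\min\{1,D/T\}},$$

since $\rho^{3.6}\le C_0^{3.6}m^{47/d}$.

The rescaling is deterministic, so an algorithm for $f$ is also an algorithm for $F$. Fix its seed, and append $T$ rounds in which the returned points are queried. The number of rounds is $N=2T\le MD/32\le dM$, so Lemma 4 applies.

If $\kappa\ge d$, then $D\le2$ and $N\le M/16$. There cannot be more than $M/2$ distinct rounds, so $Z$ is reached with probability at most $1/8$.

If $\kappa<d$, then $N\le dM/(16\kappa)$. By Lemmas 4 and 5, $Z$ is reached with probability at most $1/4$.

Average over the seed. By Fubini's theorem, there is a fixed choice of the directions for which the randomized algorithm reaches $Z$ with probability at most $1/4$. ∎

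**Proof of Corollary 2.** The upper bound follows from Corollary 1 and from $\|\nabla f(x_0)\|\le\sqrt{2L\Delta}$. For $d\ge13$, the lower bound follows from Theorem 2, since $m^{-47/d}\ge e^{-47}$.

For $7\le d\le12$, we use Corollary 8 of Zhou et al. (2026) for Lipschitz gradients. It provides universal $c_1,\epsilon_1>0$ with the following property. If $d\ge7$ and $\epsilon\le\epsilon_1\sqrt{L\Delta}$, then a randomized algorithm that finds a point with $\|\nabla f\|<\epsilon$ with probability at least $1/2$, for every $f$ satisfying Assumption 1, needs at least $c_1L\Delta/\epsilon^2$ value-and-gradient queries.

With $(m+1)T$ such queries, one can simulate a $T$-round algorithm and pick the point of its list with the smallest gradient. By Markov's inequality,

$$\mathcal R_T\ge\tfrac12\sqrt{L\Delta}\,\min\Big\{\epsilon_1,\sqrt{\tfrac{c_1}{2(m+1)T}}\Big\}.$$

This suffices, because here $m\le e^{12}$ and $D\le13$. ∎

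**Proof of Proposition 1.** Let $q=\lfloor(m^{1/d}-1)/6\rfloor$, so that $q\ge m^{1/d}/13$. For $\nu>0$, fix a maximal $\nu$-separated set $\mathcal X\subset\mathbb R^d$ containing $x_0$. By comparing volumes, a ball of radius $3\nu q$ contains at most $(1+6q)^d\le m$ points of $\mathcal X$. One oracle call, padded with repeated points, finds the best of them.

For $0\le a\le q$, let $y_{t,a}$ be the best point of $\mathcal X$ within distance $3\nu a$ of $x_t$. In particular, $y_{t,0}=x_t$. Use $T$ calls to compute $x_{t+1}=y_{t,q}$ for $t=0,\dots,T-1$. Use the last call to return $\hat x=y_{t,a}$, for independent uniform $0\le t<T$ and $0\le a<q$.

From $y_{t,a}$, move a distance $2\nu$ along the negative gradient (in any direction if the gradient vanishes) and round to a point of $\mathcal X$ within distance $\nu$. The result is within $3\nu$ of $y_{t,a}$, so smoothness gives

$$f(y_{t,a+1})\le f(y_{t,a})-\nu\|\nabla f(y_{t,a})\|+\tfrac92L\nu^2 .$$

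Summing over $a$ and $t$ yields

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\nu qT}+\frac92L\nu .$$

For the best $\nu$, the right side equals $\sqrt{18L\Delta/(qT)}\le16\,m^{-1/(2d)}\sqrt{L\Delta/T}$. ∎
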